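\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\alg{\mathcal{A}}
\def\X{\mathcal{X}}
\def\hil{\mathcal{H}}
\def\modu{\mathcal{M}}
\def\mat{\mathbb{C}^{m\times m}}
\def\clch{\mathcal{C}_0(\X,\alg)}
\def\cz{\mathcal{C}_0(\X)}
\def\measure{\mathcal{D}(\X,\alg)}
\def\ip#1{\langle #1\rangle}
\def\dist{\operatorname{dist}}
\def\tr{\operatorname{tr}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defin}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\title{Injectivity and Universality for Kernel Mean Embeddings of\\ $C^*$-Algebra-Valued Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel mean embedding (KME) represents a measure with values in an operator algebra $\alg$ by a vector in a reproducing kernel Hilbert module (RKHM).
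Hashimoto et al.\ proved that, for matrix algebras, the KME is injective if and only if the RKHM is universal, and they left the infinite dimensional case open.
In this paper, we solve this problem for all $\sigma$-unital $C^*$-algebras.
On any infinite second countable data space, the equivalence holds for every kernel if and only if $\alg$ is of type~I and each positive element of $\alg$ is either strictly positive or a zero divisor.
It therefore holds for the compact operators, and fails for every infinite dimensional von Neumann algebra.
We also show that a stable form of injectivity characterizes universality exactly for the algebras of type~I, and that injectivity characterizes density in the $\sigma$-strong sense exactly for the atomic von Neumann algebras.
For matrices, we strengthen the original equivalence to a two-sided estimate of the approximation error with the best constant.
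\end{abstract}

\section{Introduction}
Kernel mean embedding (KME) turns measures into vectors in a reproducing kernel Hilbert space (RKHS), where they can be compared through an inner product.
Two properties justify its use.
Injectivity says that no information about a measure is lost, and universality says that the RKHS approximates every continuous function vanishing at infinity.
These properties are equivalent for scalar kernels~\cite{sriperumbudur11}, and also for vector-valued RKHSs and Hilbert-space-valued measures~\cite{caponnetto08,carmeli10}.

Hashimoto, Ishikawa, Ikeda, Komura, and Kawahara~\cite{hashimoto20} introduced a KME of measures with values in a von Neumann algebra $\alg$ into a reproducing kernel Hilbert module (RKHM).
They proved the equivalence for $\alg=\mat$, and showed that universality implies injectivity in general~\cite[Theorems 4.5 and 4.6]{hashimoto20}.
However, the converse for infinite dimensional $\alg$ was posed as an open problem, and the subsequent journal article~\cite[Theorem 5.16]{hashimoto21} also gives only this one implication.
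Related studies treat density of vector-valued RKHSs~\cite{carmeli10,guella20} or embed positive operator-valued measures by scalar kernels~\cite{mayer26}.
We are not aware of any earlier solution.

In this paper, we determine the algebras for which the equivalence holds (Theorem~\ref{thm:main}).
We place a third property between the two:
\[
\text{universal}\ \Longrightarrow\ \text{stably injective}\ \Longrightarrow\ \text{injective}.
\]
The second arrow can be reversed exactly when every positive element of $\alg$ is strictly positive or a zero divisor.
This obstruction is elementary, and is already visible when the data space is a single point.
The first arrow can be reversed exactly when $\alg$ is of type~I.
This obstruction is noncommutative and cannot be detected in any representation.
Over every $\sigma$-unital algebra that is not of type~I, we construct a non-universal kernel whose vector-valued RKHS is universal in \emph{every} representation of $\alg$.
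In contrast, density of a submodule for a Hilbert module norm can always be tested in irreducible representations~\cite{pierrot06}; see also~\cite{kaad12}.

Furthermore, we obtain two results within the original setting of~\cite{hashimoto20}.
For von Neumann algebras, we decide when injectivity is equivalent to approximation in the $\sigma$-strong topology.
For $\mat$, we show that the measures annihilated by the KME determine the distance from any function to the RKHM up to a factor $\Lambda_m\sim\sqrt{\pi m}/2$, and that this factor is optimal.

Section~\ref{sec:background} fixes the setting, and Section~\ref{sec:kme} defines the KME over an arbitrary $C^*$-algebra.
Section~\ref{sec:properties} states the main results, Section~\ref{sec:example} treats specific algebras, and Section~\ref{sec:conclusion} concludes.
The classical theorems that we use are listed in Appendix~\ref{ap:known}, and our proofs are in Appendices~\ref{ap:positive}--\ref{ap:proofs}.

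\section{Background}\label{sec:background}
We recall $C^*$-algebras in Subsection~\ref{sec:alg}, RKHMs in Subsection~\ref{sec:rkhm}, and vector measures in Subsection~\ref{sec:measure}.
Throughout, $\X$ is a non-empty locally compact Hausdorff space and $\alg$ is a nonzero $C^*$-algebra.
Inner products are linear in the second variable.

\subsection{$C^*$-algebra}\label{sec:alg}
We write $\alg^+$ for $\alg$ with a new unit $1$ adjoined.
Representations are nondegenerate and are extended unitally to $\alg^+$.
The GNS triple of a state $\varphi$ is $(\pi_\varphi,\hil_\varphi,\xi_\varphi)$.

A positive element $a\in\alg$ is \emph{strictly positive} if $\alg a$ is dense in $\alg$, or equivalently, if $\varphi(a)>0$ for every state $\varphi$.
In a unital algebra this means that $a$ is invertible.
The algebra is \emph{$\sigma$-unital} if it has a strictly positive element; all unital and all separable algebras do.
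We call $a$ a \emph{zero divisor} if $ac=0$ for some nonzero $c\in\alg$.

The algebra is of \emph{type~I} if $\pi(\alg)''$ is a type~I von Neumann algebra for every representation $\pi$.
For $\alg$ itself we always use the term in this $C^*$-algebraic sense.
Commutative algebras, matrix algebras over them, and the compact operators are of type~I, whereas $\mathcal{B}(\ell^2)$ and the Calkin algebra are not~\cite{pedersen79,sakai66}.

\subsection{Reproducing kernel Hilbert module}\label{sec:rkhm}
A \emph{$c_0$-kernel} is a bounded positive definite kernel $k:\X\times\X\to\alg$ such that $\phi(x):=k(\cdot,x)$ belongs to $\clch$ for every $x$.
Its RKHM $\modu_k$ is the norm completion of the span of the functions $\phi(x)c$, $c\in\alg$, for the inner product $\ip{\phi(x)c,\phi(y)d}=c^*k(x,y)d$.
It contains each $\phi(x)$, and $u(x)=\ip{\phi(x),u}$ for $u\in\modu_k$.
Hence $\modu_k$ is a right submodule of $\clch$ and the inclusion is continuous.
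We call $k$ \emph{universal} if $\modu_k$ is dense in $\clch$ for the sup norm.
Distances from $\modu_k$ are taken in this norm.

\subsection{Vector measure and integral}\label{sec:measure}
For a Banach space $\mathcal{E}$, let $\mathcal{D}(\X,\mathcal{E})$ be the space of $\mathcal{E}$-valued Borel measures $\mu$ whose total variation $|\mu|$ is finite and regular.
We write $\mu(g)=\int g\,d\mu$.
For $f\in\clch$, $\mu\in\measure$, a representation $\pi$ on $\hil$, and $\gamma\in\mathcal{D}(\X,\hil)$, put
\[
[f,\mu]:=\int_{\X}f(x)^*d\mu(x)\in\alg,\qquad
[f,\gamma]_\pi:=\int_{\X}\pi(f(x))^*d\gamma(x)\in\hil .
\]
We call $\gamma$ a \emph{null measure for $\pi$} if $[u,\gamma]_\pi=0$ for all $u\in\modu_k$.
It suffices to check this for $u=\phi(x)$, $x\in\X$.
The dual of $\mathcal{C}_0(\X,\hil)$ is given by $\mathcal{D}(\X,\hil)$.
Thus the vector-valued RKHS of $\pi\circ k$ is dense in $\mathcal{C}_0(\X,\hil)$ if and only if $\pi$ has no nonzero null measure (cf.~\cite{caponnetto08,carmeli10}).
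In that case we say that $k$ is \emph{universal in $\pi$}.

\section{Kernel mean embedding over a $C^*$-algebra}\label{sec:kme}
In~\cite{hashimoto20,hashimoto21}, the KME is constructed from the Riesz representation theorem for modules, which requires self-duality.
The next theorem shows that this requirement is unnecessary, and we do not impose it.

\begin{thm}[Well-definedness]\label{thm:kme}
For every $c_0$-kernel and every $\mu\in\measure$, the map $\phi:\X\to\modu_k$ is Bochner integrable with respect to $|\mu|$.
The KME $\Phi(\mu):=\int_\X\phi(x)d\mu(x)$ therefore belongs to $\modu_k$, and
\begin{equation}\label{eq:rep}
\ip{u,\Phi(\mu)}=[u,\mu]\qquad(u\in\modu_k).
\end{equation}
\end{thm}

By Eq.~\eqref{eq:rep}, $\Phi(\mu c)=\Phi(\mu)c$ for $c\in\alg^+$.
Moreover, if $\Phi(\mu)=0$, then $E\mapsto\pi(\mu(E))\xi$ is a null measure for every representation $\pi$ and vector $\xi$.

\section{Injectivity and universality}\label{sec:properties}
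We study stable injectivity in Subsection~\ref{sec:stable} and compare it with universality in Subsection~\ref{sec:universal}.

\subsection{Stable injectivity}\label{sec:stable}
\begin{defin}[Stable injectivity]
The KME $\Phi$ is \emph{stably injective} if, for every sequence $(\mu_n)$ in $\measure$ with $|\mu_n|(\X)\le1$ and $\|\Phi(\mu_n)\|\to0$, we have $\|[f,\mu_n]\|\to0$ for all $f\in\clch$.
\end{defin}
In other words, convergence of the embeddings of a bounded sequence implies convergence of integrals.
The scalar form of this requirement is familiar from the study of kernel metrics and weak convergence~\cite{simon18}.
Constant sequences show that stable injectivity implies injectivity.
Universality implies stable injectivity, because $\|[f,\mu_n]\|\le\|f-u\|_\infty+\|u\|\,\|\Phi(\mu_n)\|$ for all $u\in\modu_k$.

\begin{thm}\label{thm:stable}
For every $\alg$, $\X$, and $c_0$-kernel $k$, the following are equivalent:
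\begin{enumerate}
\item[(a)] $\Phi$ is stably injective;
\item[(b)] $k$ is universal in every irreducible representation of $\alg$;
\item[(c)] $k$ is universal in every representation of $\alg$.
\end{enumerate}
\end{thm}

\begin{defin}[Zero-divisor property]
We say that $\alg$ has the \emph{zero-divisor property} if each of its positive elements is strictly positive or a zero divisor.
\end{defin}

\begin{thm}\label{thm:zero}
\begin{enumerate}
\item[(i)] If $\alg$ has the zero-divisor property, then every injective KME is stably injective.
\item[(ii)] Otherwise, every second countable $\X$ carries a $c_0$-kernel whose KME is injective but not stably injective.
\end{enumerate}
\end{thm}

\subsection{Connection with universality}\label{sec:universal}
\begin{thm}\label{thm:typeI}
\begin{enumerate}
\item[(i)] If $\alg$ is of type~I or $\X$ is finite, then a $c_0$-kernel is universal if and only if its KME is stably injective.
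\item[(ii)] If $\alg$ is $\sigma$-unital and not of type~I, then every infinite second countable $\X$ carries a $c_0$-kernel that is not universal and whose KME is stably injective.
\end{enumerate}
\end{thm}

Only $\sigma$-unital algebras admit universal kernels.
Indeed, $u(x)u(x)^*\le\|u\|^2k(x,x)$ for $u\in\modu_k$, so universality forces $k(x,x)$ to be strictly positive.
Combining Theorems~\ref{thm:zero} and \ref{thm:typeI} gives our main result.

\begin{thm}[Equivalence of injectivity and universality]\label{thm:main}
Let $\alg$ be $\sigma$-unital and let $\X$ be infinite and second countable.
The following are equivalent:
\begin{enumerate}
\item[(a)] for every $c_0$-kernel $k$, the map $\Phi:\measure\to\modu_k$ is injective if and only if $\modu_k$ is dense in $\clch$;
\item[(b)] $\alg$ is of type~I and has the zero-divisor property.
\end{enumerate}
The implication (b)$\Rightarrow$(a) holds on every locally compact Hausdorff space.
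On a finite space, (a) is equivalent to the zero-divisor property alone.
\end{thm}

\section{Specific examples of algebras}\label{sec:example}
We give concrete cases of Theorem~\ref{thm:main} in Subsection~\ref{sec:concrete}.
We then return to von Neumann algebras in Subsection~\ref{sec:vn} and to matrices in Subsection~\ref{sec:matrix}.

\subsection{Compact operators and quotient algebras}\label{sec:concrete}
\begin{example}
A positive compact operator on $\ell^2$ is strictly positive if it is injective, and a zero divisor otherwise.
Thus injectivity and universality are equivalent for the algebra of compact operators.
They are also equivalent for the unital infinite dimensional algebra $\mat\otimes(\ell^\infty/c_0)$.
Indeed, a non-invertible positive element lifts to a sequence of positive matrices whose least eigenvalues tend to $0$ along a subsequence.
The projections onto corresponding eigenvectors define a nonzero element that it annihilates.
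\end{example}

\begin{example}
The two conditions in Theorem~\ref{thm:main}(b) are independent.
The algebra $L^\infty[0,1]$ is of type~I, but $a(t)=t$ violates the zero-divisor property.
The Calkin algebra is not of type~I, but has this property.
Indeed, if $0$ is in the essential spectrum of $T\ge0$, there is an orthonormal sequence with $\sum_n\|T\xi_n\|<\infty$, and $T$ is compact on its closed span.
\end{example}

The failure in Theorem~\ref{thm:zero}(ii) is not removed by normalizing the kernel.
\begin{example}
Let $\alg$ be unital, and let $0\le a\le1_\alg$ be neither invertible nor a zero divisor.
On $\mathbb{R}$, put
\[
k(x,y)=e^{-(x-y)^2}a+\frac{\sin(x-y)}{x-y}(1_\alg-a).
\]
This kernel is analytic and translation invariant, and $k(x,x)=1_\alg$.
We have $\ip{\Phi(\mu),\Phi(\mu)}\ge\int\hat\mu(\omega)^*a\hat\mu(\omega)G(\omega)d\omega$ for a Gaussian $G>0$.
Hence $\Phi(\mu)=0$ gives $a\hat\mu=0$, and then $\mu=0$.
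Now take a state with $\varphi(a)=0$ and a Schwartz function $g\ne0$ with $\hat g=0$ on $[-1,1]$.
Then $g(x)\xi_\varphi\,dx$ is a nonzero null measure for $\pi_\varphi$, so $k$ is not universal.
\end{example}

\subsection{Von Neumann algebras}\label{sec:vn}
The first assertion below answers the question of~\cite{hashimoto20}.
\begin{cor}\label{cor:vn}
Let $\alg$ be a von Neumann algebra and let $\X$ be infinite and second countable.
Injectivity is equivalent to universality for all $c_0$-kernels if and only if $\dim\alg<\infty$.
Stable injectivity is equivalent to universality for all $c_0$-kernels if and only if $\alg$ is a finite direct sum of matrix algebras over commutative von Neumann algebras.
\end{cor}
Replacing $\modu_k$ by its self-dual completion does not change these conclusions (Lemma~\ref{lem:completion}).
One can instead weaken the topology of approximation.
We say that $\modu_k$ is \emph{$\sigma$-strongly dense} if
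\[
\inf_{u\in\modu_k}\sup_{x\in\X}\varphi\big((f(x)-u(x))^*(f(x)-u(x))\big)=0
\]
for every $f\in\clch$ and every normal state $\varphi$.
Recall that $\alg$ is \emph{atomic} if it is a product $\prod_\alpha\mathcal{B}(\hil_\alpha)$.

\begin{thm}\label{thm:atomic}
Let $\alg$ be a von Neumann algebra.
If $\modu_k$ is $\sigma$-strongly dense, then $\Phi$ is injective.
The converse holds if $\alg$ is atomic.
If $\alg$ is not atomic, the converse fails for some $c_0$-kernel on every infinite second countable $\X$.
\end{thm}

\subsection{Matrix algebras}\label{sec:matrix}
For $f\in\clch$, define
\[
d_k(f):=\sup\{\|[f,\mu]\|\ \mid\ \mu\in\measure,\ \Phi(\mu)=0,\ |\mu|(\X)\le1\}.
\]
The KME is injective exactly when $d_k$ vanishes identically.
The following estimate therefore contains~\cite[Theorem 4.5]{hashimoto20}.

\begin{thm}\label{thm:matrix}
Let $\alg=\mat$. For every $c_0$-kernel $k$ and every $f\in\clch$,
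\[
d_k(f)\le\dist(f,\modu_k)\le\Lambda_m\,d_k(f),\qquad
\Lambda_m:=\frac{\sqrt\pi}{2}\,\frac{m!}{\Gamma(m+1/2)} .
\]
On each infinite second countable $\X$, the constant $\Lambda_m$ is the smallest one valid for all $k$ and $f$.
\end{thm}
The number $\Lambda_m$ is the projection constant of the complex Euclidean space $\mathbb{C}^m$.
Our averaging over the sphere follows its classical computation~\cite{grunbaum60,rutovitz65}.

\section{Conclusions}\label{sec:conclusion}
We identified the $\sigma$-unital $C^*$-algebras for which injectivity of the KME is equivalent to universality of the RKHM.
There are two independent obstructions: positive elements that are neither strictly positive nor zero divisors, and representations that are not of type~I.
For type~I algebras, universality can be verified one irreducible representation at a time.
For all other algebras, even universality in every representation is insufficient.
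The growth of the optimal constant $\Lambda_m$ is the finite dimensional counterpart of this second obstruction.

\appendix
\section*{Appendix}
Appendix~\ref{ap:known} lists known results.
Appendix~\ref{ap:positive} proves the positive assertions of Sections~\ref{sec:kme} and \ref{sec:properties}, and Appendix~\ref{ap:negative} constructs the counterexamples.
Appendix~\ref{ap:proofs} proves the results of Section~\ref{sec:example}.

\section{Known results}\label{ap:known}
Besides basic $C^*$-algebra theory~\cite{pedersen79}, we use the following.
\begin{enumerate}
\item[(F1)] The dual of $\mathcal{C}_0(\X,\mathcal{E})$ is isometrically $\mathcal{D}(\X,\mathcal{E}^*)$ (Singer's theorem).
For a Hilbert space $\hil$, each $\gamma\in\mathcal{D}(\X,\hil)$ has a Bochner density $h$ with respect to $|\gamma|$, and $\|h\|=1$ almost everywhere.
A bounded, weakly measurable, essentially separably valued function on a finite measure space is Bochner integrable (Pettis' theorem).
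See~\cite{diestel77,dinculeanu67}.
\item[(F2)] A finite Radon measure on a weakly compact subset of a Banach space has norm separable support (Grothendieck; see~\cite{lindenstrauss72}).
\item[(F3)] A functional of norm one on a $C^*$-algebra has the form $\ip{\eta,\Pi(\cdot)\xi}$, where $\Pi$ is a representation, $\xi$ and $\eta$ are unit vectors, and $\xi$ is cyclic (polar decomposition).
If $\pi$ is irreducible on $\hil$ and $\xi\neq0$, then $\pi(\alg)\xi=\hil$ (Kadison transitivity).
See~\cite{pedersen79}.
\item[(F4)] A $C^*$-algebra that is not of type~I, separable or not, has a $C^*$-subalgebra with the CAR algebra $\mathcal{F}=\bigotimes_{n=1}^\infty\mathbb{C}^{2\times2}$ as a quotient~\cite{glimm61,sakai66}; see~\cite[Section 6.7]{pedersen79}.
\item[(F5)] The hyperfinite II$_1$ factor $(\mathcal{R},\tau)$ contains $\mathcal{F}$ unitally and is injective: a unital completely positive map into $\mathcal{R}$ extends from a unital $C^*$-subalgebra to such a map on the whole algebra.
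If a unital completely positive map $\Theta$ is multiplicative on a $C^*$-subalgebra $\mathcal{B}$, then $\Theta(ba)=\Theta(b)\Theta(a)$ for all $b\in\mathcal{B}$ and all $a$.
See~\cite{brown08}.
\item[(F6)] Type~I algebras are nuclear.
A von Neumann algebra is nuclear as a $C^*$-algebra only if it is a finite direct sum of matrix algebras over commutative von Neumann algebras~\cite{wassermann76}; see~\cite[Chapter 2]{brown08}.
\end{enumerate}

\section{Derivation of Theorems~\ref{thm:kme}, \ref{thm:stable}, \ref{thm:zero}(i), and \ref{thm:typeI}(i)}\label{ap:positive}

\begin{proof}[Proof of Theorem~\ref{thm:kme}]
Let $\ell$ be a bounded complex linear functional on $\modu_k$.
Embed $\modu_k$ and $\alg$ in the linking $C^*$-algebra, in which $u^*v=\ip{u,v}$.
By the Hahn--Banach theorem and (F3), $\ell(v)=\ip{\eta,\Pi(v)\xi}$ for a representation $\Pi$ of that algebra.
We may replace $\eta$ by its projection onto the closure of $\Pi(\modu_k)\xi$.
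Thus $\ell$ is a norm limit of functionals
\[
v\mapsto\ip{\Pi(u)\xi,\Pi(v)\xi}=\ip{\xi,\Pi(\ip{u,v})\xi},\qquad u\in\modu_k .
\]
Since $\ip{u,\phi(x)}=u(x)^*$ and $\phi$ is bounded, we get $\ell\circ\phi\in\cz$.

Consequently $\phi$, extended by $\phi(\infty)=0$, is weakly continuous on the one-point compactification of $\X$, and its range is weakly compact.
By (F2) applied to the image of $|\mu|$, the map $\phi$ is essentially separably valued.
By (F1) it is Bochner integrable.
For step functions, $\|\sum_iv_i\mu(E_i)\|\le\sum_i\|v_i\|\,|\mu|(E_i)$, so $\int\phi\,d\mu$ exists as a norm limit in $\modu_k$.
Taking the inner product with $u$ gives Eq.~\eqref{eq:rep}.
\end{proof}

The next lemma lifts a null measure to an $\alg$-valued measure.
\begin{lemma}\label{lem:lift}
Suppose that an irreducible representation $\pi$ has a nonzero null measure, and let $\xi$ be a unit vector.
Then there are $\mu\in\measure$ and $f\in\clch$ such that $b:=\ip{\Phi(\mu),\Phi(\mu)}$ and $w:=[f,\mu]$ satisfy $\pi(b)\xi=0$ and $\pi(w)\xi=\xi$.
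\end{lemma}
\begin{proof}
Write the null measure as $\gamma=h\nu$ with $\nu=|\gamma|$.
Telescoping a sequence of step functions, we write $h=\sum_n\chi_{E_n}h_n$ in $L^1(\nu,\hil)$, where $h_n\in\hil$ and $\sum_n\nu(E_n)\|h_n\|<\infty$.
By (F3) and the open mapping theorem, there are a constant $C$ and elements $a_n\in\alg$ with $\pi(a_n)\xi=h_n$ and $\|a_n\|\le C\|h_n\|$.
Put $\mu(E)=\sum_n\nu(E\cap E_n)a_n$.
Then $\mu\in\measure$ and $\pi(\mu(E))\xi=\gamma(E)$.
Since $\Phi(\mu)\in\modu_k$, Eq.~\eqref{eq:rep} gives $\pi(b)\xi=[\Phi(\mu),\gamma]_\pi=0$.
Finally, choose a real $g\in\cz$ with $\gamma(g)\ne0$, choose $a\in\alg$ with $\pi(a^*)\gamma(g)=\xi$, and put $f=ga$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
(a)$\Rightarrow$(b).
Suppose that (b) fails, and take the objects of Lemma~\ref{lem:lift}.
The positive element $a=b+(1-w)^*(1-w)\in\alg^+$ satisfies $\pi(a)\xi=0$, so its spectrum contains $0$.
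Hence $c_n=\max(1-na,0)$ satisfies $\|c_n\|=1$ and $\|c_nac_n\|\le1/n$.
It follows that $\|\Phi(\mu c_n)\|^2\le1/n$ and $\|c_n-wc_n\|^2\le1/n$.
The measures $\mu c_n$ are uniformly bounded in total variation, while $\|[f,\mu c_n]\|=\|wc_n\|\to1$.
After rescaling, this contradicts (a).

(b)$\Rightarrow$(c).
This is a case of the pure state separation theorem for Hilbert modules~\cite{pierrot06}, and we include a direct argument.
Let $h\nu$ be a null measure for $\pi$, where $\nu$ is a probability measure and $\|h\|=1$ almost everywhere.
Let $\mathcal{K}$ be the algebra of compact operators on $L^2(\nu)$.
For a finite sum $f=\sum_ig_ia_i$ with $g_i\in\cz$ and $a_i\in\alg$, put
\[
S_f=\sum_{i,j}|g_i\rangle\langle g_j|\otimes a_ia_j^*\in\mathcal{K}\otimes\alg .
\]
For every representation $\sigma$ and every $h'\in L^2(\nu,\hil_\sigma)$, we have
\begin{equation}\label{eq:S}
\ip{h',(\mathrm{id}\otimes\sigma)(S_f)h'}=\|[f,h'\nu]_\sigma\|^2 .
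\end{equation}
Taking $\sigma$ faithful shows that $S_f\ge0$ and $\|S_f-S_{f'}\|\le(\|f\|_\infty+\|f'\|_\infty)\|f-f'\|_\infty$.
Thus $S_f$ and Eq.~\eqref{eq:S} extend to all $f\in\clch$.

Consider the positive functionals of norm at most one on $\mathcal{K}\otimes\alg$ that vanish on every $S_u$, $u\in\modu_k$.
They form a weak$^*$ compact face of the quasi-state space, which contains the vector state of $h$.
This face has a nonzero extreme point, which is a pure state.
Irreducible representations of $\mathcal{K}\otimes\alg$ have the form $\mathrm{id}\otimes\sigma$ with $\sigma$ irreducible.
By Eq.~\eqref{eq:S}, the unit vector $h'$ implementing the pure state gives a nonzero null measure $h'\nu$ for $\sigma$.

(c)$\Rightarrow$(a).
Suppose that (a) fails.
Passing to a subsequence, we have $|\mu_n|(\X)\le1$, $\Phi(\mu_n)\to0$, and $\|[f_0,\mu_n]\|>\delta>0$ for some $f_0$.
Represent $\alg$ faithfully on $\hil$, and choose unit vectors with $\|[f_0,\mu_n]\xi_n\|>\delta$.
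Let $\omega$ be a free ultrafilter, and let $\pi$ be the coordinatewise action of $\alg$ on the Hilbert space ultrapower $\hil^\omega$.
Define a finite regular measure $\nu$ by $\nu(g)=\lim_\omega\int g\,d|\mu_n|$ for $g\in\cz$.

The map $Tg=(\mu_n(g)\xi_n)_\omega$ satisfies $\|Tg\|\le\nu(|g|)$.
It extends to $L^1(\nu)$, and $\gamma(E)=T\chi_E$ defines an element of $\mathcal{D}(\X,\hil^\omega)$.
We have
\[
[f,\gamma]_\pi=([f,\mu_n]\xi_n)_\omega
\]
for $f=ga$, and hence for all $f\in\clch$ by linearity and continuity.
This vector is zero for $f\in\modu_k$ and nonzero for $f=f_0$.
Projecting $\gamma$ onto the closure of $\pi(\alg)\hil^\omega$ does not change these vectors.
It gives a nonzero null measure for a nondegenerate representation, so (c) fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}(i)]
Suppose that $\Phi$ is injective but not stably injective.
By Theorem~\ref{thm:stable}, we can take the objects of Lemma~\ref{lem:lift}.
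Fix $x\in\X$ and put $s=k(x,x)$.
Since $\ip{\Phi(\delta_xc),\Phi(\delta_xc)}=c^*sc$, the element $s$ is not a zero divisor.

The positive element $a=b+(1-w)^*s(1-w)$ lies in $\alg$ and satisfies $\pi(a)\xi=0$.
It is not strictly positive, so $ac=0$ for some nonzero $c\in\alg$.
Both summands of $c^*ac$ are positive and hence vanish.
This gives $\Phi(\mu c)=0$ and $s(c-wc)=0$.
Therefore $[f,\mu c]=wc=c\ne0$, which contradicts injectivity.
\end{proof}

For the next proof we adapt de Branges' use of extreme annihilating measures~\cite{debranges59}.

\begin{proof}[Proof of Theorem~\ref{thm:typeI}(i)]
Suppose that $k$ is not universal.
By Theorem~\ref{thm:stable}, it suffices to find a nonzero null measure.
The annihilator of $\modu_k$ in $\clch^*$ is nonzero and weak$^*$ closed.
Its unit ball has an extreme point $\rho$, and $\|\rho\|=1$.
Write $\rho(f)=\ip{\eta,\Pi(f)\xi}$ as in (F3).
There are commuting representations $P$ of $\cz$ and $\pi$ of $\alg$ such that $\Pi(ga)=P(g)\pi(a)$.
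Since $\modu_k$ is a right module and $\pi(\alg)$ is strongly dense in $\pi(\alg)''$,
\begin{equation}\label{eq:ann}
\ip{\eta,\Pi(u)T\xi}=0\qquad(u\in\modu_k,\ T\in\pi(\alg)'').
\end{equation}

If $\X$ is finite, let $\eta_x$ be the projection of $P(\chi_{\{x\}})\eta$ onto $\overline{\pi(\alg)\xi}$, and put $\gamma=\sum_x\delta_x\eta_x$.
Then $[f,\gamma]_\pi$ lies in this invariant subspace, and $\ip{[f,\gamma]_\pi,\pi(a)\xi}=\rho(fa)$.
Thus $\gamma$ is null and nonzero.

Now let $\X$ be arbitrary and $\alg$ of type~I.
We first show that $\pi(\alg)''$ is a factor.
A central projection $z$ of $\pi(\alg)''$ commutes with the range of $\Pi$.
By Eq.~\eqref{eq:ann}, the functionals $\rho_1(f)=\ip{\eta,\Pi(f)z\xi}$ and $\rho_2=\rho-\rho_1$ annihilate $\modu_k$.
Also,
\[
1\le\|\rho_1\|+\|\rho_2\|\le\|z\eta\|\|z\xi\|+\|(1-z)\eta\|\|(1-z)\xi\|\le1 .
\]
Extremality gives $\rho_1=t\rho$ with $t=\|\rho_1\|$.
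Since $\xi$ is cyclic, $z\eta=t\eta$, so $t\in\{0,1\}$.
Exchanging $z$ and $1-z$ if necessary, assume $t=1$.
Then $\|z\xi\|=1$, so $z\xi=\xi$, and cyclicity gives $z=1$.

The factor $\pi(\alg)''$ is of type~I.
Hence the Hilbert space is $\hil_0\otimes\hil_1$, with $\pi=\sigma\otimes1$ for an irreducible $\sigma$ and with $P=1\otimes P_1$.
Write $\xi=\sum_je_j\otimes\xi_j$ with $(e_j)$ orthonormal.
As $\rho\ne0$, we can fix $j$ such that $f\mapsto\ip{\eta,\Pi(f)(e_j\otimes\xi_j)}$ is nonzero.
Identify $\overline{P_1(\cz)\xi_j}$ with $L^2(\nu)$ for a finite regular measure $\nu$, so that $\xi_j$ is the constant function $1$ and $P_1$ acts by multiplication.
Let $h$ be the projection of $\eta$ onto $\hil_0\otimes L^2(\nu)=L^2(\nu,\hil_0)$, and put $\gamma=h\nu\in\mathcal{D}(\X,\hil_0)$.
Then
\[
\ip{[f,\gamma]_\sigma,e}=\ip{\eta,\Pi(f)(e\otimes\xi_j)}\qquad(f\in\clch,\ e\in\hil_0).
\]
The choice of $j$ shows that $\gamma\ne0$.
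Eq.~\eqref{eq:ann} with $T=|e\rangle\langle e_j|\otimes1$ shows that $\gamma$ is null.
\end{proof}

\section{Derivation of Theorems~\ref{thm:zero}(ii) and \ref{thm:typeI}(ii)}\label{ap:negative}
We construct all kernels as series.

\begin{lemma}\label{lem:series}
Let $u_n\in\clch$ satisfy $\sum_n\|u_n\|_\infty^2<\infty$.
Then $k(x,y)=\sum_nu_n(x)u_n(y)^*$ is a $c_0$-kernel, and $\modu_k$ lies in the closed span of $\{u_na\mid n\ge1,\ a\in\alg\}$ in $\clch$.
A measure $\gamma$ is null for $\pi$ if and only if $[u_n,\gamma]_\pi=0$ for all $n$.
\end{lemma}
\begin{proof}
Each summand is positive definite, and $\phi(y)=\sum_nu_n\,u_n(y)^*$ converges uniformly.
This proves everything except the ``only if'' part.
Let $\gamma$ be null and put $\zeta_n=[u_n,\gamma]_\pi$.
Then $0=[\phi(y),\gamma]_\pi=\sum_n\pi(u_n(y))\zeta_n$, with uniform convergence in $y$.
Pairing this function of $y$ with $\gamma$ gives $\sum_n\|\zeta_n\|^2=0$.
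\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}(ii)]
Let $a\ge0$ be neither strictly positive nor a zero divisor.
Choose real functions $g_n$ with dense span in $\cz$ and $\sum_n\|g_n\|_\infty^2<\infty$.
Apply Lemma~\ref{lem:series} to $u_n=g_na$.
If $\Phi(\mu)=0$, the lemma in a faithful representation gives $a\mu(g_n)=0$ for all $n$.
Hence $\mu(g_n)=0$ for all $n$, and $\mu=0$.
On the other hand, some state $\varphi$ vanishes at $a$.
Then $\pi_\varphi(a)\xi_\varphi=0$, so $\delta_x\xi_\varphi$ is a nonzero null measure.
By Theorem~\ref{thm:stable}, $\Phi$ is not stably injective.
\end{proof}

The following construction reduces the remaining counterexamples to questions of summability in $\alg$.

\begin{lemma}[Kernels with prescribed null measures]\label{lem:construct}
Let $\alg$ be $\sigma$-unital, let $\X$ be infinite and second countable, and let $(b_i)_{i\ge1}$ be any sequence in $\alg^+$.
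There are a $c_0$-kernel $k$ and a real function $\beta_0\in\cz$ with the following properties.
\begin{enumerate}
\item[(i)] A representation $\pi$ has a nonzero null measure if and only if $\sum_i\|\pi(b_i)\zeta\|<\infty$ for some vector $\zeta\ne0$.
\item[(ii)] If $\Phi(\mu)=0$ and $c=\mu(\beta_0)$, then $\sum_i\|b_ic\|\le|\mu|(\X)$. If moreover $c=0$, then $\mu=0$.
\item[(iii)] If $\psi\in\alg^*$ and $L:=\|\psi\|+\sum_i\|\psi(b_i^*\,\cdot\,)\|<\infty$, then $|\psi(a)|\le L\dist(\beta_0a,\modu_k)$ for all $a\in\alg$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a strictly positive $s\in\alg$ and real functions $g_n$ with dense span in $\cz$.
The one-point compactification of $\X$ is metrizable.
Hence some sequence of distinct points of $\X$ converges in it to a point outside the sequence, and every $g_n$ converges along this sequence.
We can therefore select from it distinct points $x_0,y_1,z_1,y_2,z_2,\ldots$ such that $\lambda_i=(\delta_{y_i}-\delta_{z_i})/2$ satisfies
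\[
|\lambda_i(g_n)|\,\|b_i\|\le2^{-i}\qquad(n\le i).
\]
The selected points form a discrete subset of a metrizable space, so they have pairwise disjoint open neighborhoods.
Choose $\beta_0,\beta_1,\ldots\in\cz$ with values in $[0,1]$, supported in the neighborhoods of $x_0,y_1,y_2,\ldots$ respectively, and equal to $1$ at these points.

For $g$ in the countable set $\mathcal{G}=\{g_n\mid n\ge1\}\cup\{\beta_i\mid i\ge1\}$, define
\[
T(g)=g(x_0)1+\sum_i\lambda_i(g)b_i\in\alg^+,\qquad
u_g(x)=\big(g(x)1-\beta_0(x)T(g)^*\big)s .
\]
The series converges absolutely, $T(\beta_i)=b_i/2$, and $u_g\in\clch$.
Let $k$ be the kernel of Lemma~\ref{lem:series} for sufficiently small positive multiples of the functions $u_g$.

(i) Since $\pi(s)$ is injective, Lemma~\ref{lem:series} shows that $\gamma$ is null if and only if
\begin{equation}\label{eq:null}
\gamma(g)=\pi(T(g))\zeta\quad\text{for all }g\in\mathcal{G},\qquad\text{where }\zeta=\gamma(\beta_0).
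\end{equation}
In that case $\sum_i\|\pi(b_i)\zeta\|=2\sum_{i\ge1}\|\gamma(\beta_i)\|\le2|\gamma|(\X)$.
Conversely, for any $\zeta$ for which this sum is finite, the measure
\[
\gamma_\zeta=\delta_{x_0}\zeta+\sum_i\lambda_i\,\pi(b_i)\zeta
\]
belongs to $\mathcal{D}(\X,\hil)$ and satisfies $\gamma_\zeta(\beta_0)=\zeta$ and Eq.~\eqref{eq:null}.
A measure is determined by its values on the $g_n$.
Thus the null measures are exactly the measures $\gamma_\zeta$.

(ii) Take $\pi$ faithful.
For every vector $\xi$, the measure $\pi(\mu(\cdot))\xi$ is null, so it equals $\gamma_{\pi(c)\xi}$.
Hence $\mu=0$ if $c=0$.
In general, $\mu(\{y_i\})=-\mu(\{z_i\})=b_ic/2$, which gives the inequality.

(iii) The functional
\[
\rho(f)=\psi(f(x_0))+\sum_i\psi\Big(b_i^*\,\frac{f(y_i)-f(z_i)}2\Big)
\]
has norm at most $L$, and $\rho(\beta_0a)=\psi(a)$.
For $g\in\mathcal{G}$ and $a\in\alg$,
\[
\rho(u_ga)=\psi\big((g(x_0)1-T(g)^*)sa\big)+\sum_i\lambda_i(g)\psi(b_i^*sa)=0 .
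\]
By Lemma~\ref{lem:series}, $\rho$ vanishes on $\modu_k$, and (iii) follows.
\end{proof}

A random rank-one projection in dimension $N$ has normalized trace $1/N$, but typically sends a unit vector to a vector of length about $N^{-1/2}$.
The next lemma exploits this gap.
The passage from a CAR subquotient to the whole algebra by an extension argument goes back to Sakai~\cite{sakai66}, and the moment computation is the usual proof of Khintchine's inequality.

\begin{lemma}\label{lem:car}
If $\alg$ is not of type~I, there are $b_i\in\alg^+$ and a nonzero $\psi\in\alg^*$ such that
\[
\sum_i\|\psi(b_i^*\,\cdot\,)\|<\infty,\qquad\text{whereas}\qquad
\sum_i\|\pi(b_i)\zeta\|=\infty
\]
for every representation $\pi$ and every vector $\zeta\ne0$.
\end{lemma}
\begin{proof}
By (F4), there are a $C^*$-subalgebra $\mathcal{B}_0\subseteq\alg$ and a surjective $*$-homomorphism $\theta:\mathcal{B}_0\to\mathcal{F}$.
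Since $\mathcal{F}$ is separable, we may take $\mathcal{B}_0$ separable.
Extend $\theta$ unitally to $\mathcal{B}=\mathcal{B}_0+\mathbb{C}1\subseteq\alg^+$.
Let $\mathcal{J}$ be the kernel of this extension, and choose a positive $j\in\mathcal{J}$ with $\overline{\mathcal{J}j}=\mathcal{J}$.
By (F5), $\theta$ extends to a unital completely positive map $\Theta:\alg^+\to\mathcal{R}$.
Put $\psi=\tau\circ\Theta|_\alg$.
This functional is nonzero because $\theta(\mathcal{B}_0)$ contains the unit, and
\begin{equation}\label{eq:psi}
\psi(b^*a)=\tau\big(\theta(b)^*\Theta(a)\big)\qquad(b\in\mathcal{B},\ a\in\alg).
\end{equation}

For $n\ge1$, put $N=4^n$ and fix a unital copy of $\mathbb{C}^{N\times N}$ in $\mathcal{F}$.
For $\epsilon\in\{-1,1\}^N$, let $p_\epsilon$ be the projection onto $\mathbb{C}\epsilon$ in this copy.
Choose $b_{n,\epsilon}\in\mathcal{B}$ with
\[
\theta(b_{n,\epsilon})=2^{-N}\sqrt N\,p_\epsilon .
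\]
Let $(b_i)$ list every $b_{n,\epsilon}$ once and $j$ infinitely often.
By Eq.~\eqref{eq:psi} and $\tau(p_\epsilon)=1/N$, we have $\psi(j\,\cdot\,)=0$ and $\sum_\epsilon\|\psi(b_{n,\epsilon}^*\,\cdot\,)\|\le N^{-1/2}=2^{-n}$.
Thus the first series converges.

Suppose that $\sum_i\|\pi(b_i)\zeta\|<\infty$ for a unit vector $\zeta$.
Then $\pi(j)\zeta=0$, so $\pi(\mathcal{J})\zeta=0$.
As $\mathcal{J}$ is an ideal, the action of $\mathcal{B}$ on $\overline{\pi(\mathcal{B})\zeta}$ factors through a unital representation of $\mathcal{F}$.
For fixed $n$, write this space as $\mathbb{C}^N\otimes\hil'$, with the chosen matrix algebra acting on the first factor.
Write $\zeta=\sum_{l=1}^Ne_l\otimes\zeta_l$ in the standard basis, and put $Z(\epsilon)=\|\sum_l\epsilon_l\zeta_l\|$.
Then $\|(p_\epsilon\otimes1)\zeta\|=N^{-1/2}Z(\epsilon)$.
For uniformly distributed $\epsilon$,
\[
\mathbb{E}Z^2=1,\qquad
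\mathbb{E}Z^4=1+4\sum_{l<l'}(\operatorname{Re}\ip{\zeta_l,\zeta_{l'}})^2\le3 .
\]
H\"older's inequality $\mathbb{E}Z^2\le(\mathbb{E}Z)^{2/3}(\mathbb{E}Z^4)^{1/3}$ now gives
\[
\sum_\epsilon\|\pi(b_{n,\epsilon})\zeta\|=\mathbb{E}Z\ge3^{-1/2}.
\]
Summing over $n$ yields a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:typeI}(ii)]
Apply Lemma~\ref{lem:construct} to the sequence of Lemma~\ref{lem:car}.
By part (i), $k$ is universal in every representation, so $\Phi$ is stably injective by Theorem~\ref{thm:stable}.
By part (iii), $\dist(\beta_0a,\modu_k)>0$ whenever $\psi(a)\ne0$.
\end{proof}

\section{Proofs for Section~\ref{sec:example}}\label{ap:proofs}

\subsection*{Proof of Corollary~\ref{cor:vn}}
Finite dimensional algebras satisfy Theorem~\ref{thm:main}(b).
An infinite dimensional von Neumann algebra contains nonzero orthogonal projections $p_1,p_2,\ldots$ with sum $1_\alg$.
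The element $\sum_np_n/n$ is neither invertible nor a zero divisor, which proves the first assertion.
The second follows from Theorem~\ref{thm:typeI} and (F6).\qed

\medskip
The following lemma applies in particular when $\mathcal{N}$ is the self-dual completion of $\modu_k$.
\begin{lemma}\label{lem:completion}
Let $\X$ be second countable, let $\mathcal{N}\supseteq\modu_k$ be a Hilbert $\alg$-module, and let $w\in\mathcal{N}$.
If $f(x)=\ip{\phi(x),w}$ belongs to $\clch$, then $\dist(f,\modu_k)=0$.
\end{lemma}
\begin{proof}
The set $\phi(\X)$ is weakly separable by the proof of Theorem~\ref{thm:kme}, hence norm separable.
An approximate unit of the compact operators on $\modu_k$ therefore provides a sequence of contractions $T_n=\sum_iv_{n,i}\ip{v_{n,i},\cdot\,}$, with finite sums and $v_{n,i}\in\modu_k$, such that $T_n\phi(x)\to\phi(x)$ for all $x$.
The same formula defines self-adjoint contractions on $\mathcal{N}$ with range in $\modu_k$, since the norm is that of the Gram matrix of $(v_{n,i})_i$.
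The functions $(T_nw)(x)=\ip{T_n\phi(x),w}$ are uniformly bounded and converge pointwise in norm to $f$.
By (F1) and dominated convergence, they converge weakly in $\clch$.
The weak and norm closures of $\modu_k$ agree.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:atomic}}
For a state $\varphi$, the map $f\mapsto\pi_\varphi(f(\cdot))\xi_\varphi$ has dense range in $\mathcal{C}_0(\X,\hil_\varphi)$.
Since $\modu_k$ is a module and $\xi_\varphi$ is cyclic, the measures annihilating the image of $\modu_k$ are exactly the null measures.
Thus $\modu_k$ is $\sigma$-strongly dense if and only if $k$ is universal in $\pi_\varphi$ for every normal state $\varphi$.
In that case, $\Phi(\mu)=0$ gives $\pi_\varphi(\mu(E))\xi_\varphi=0$ for all $E$ and all normal $\varphi$, so $\mu=0$.

Let $\alg=\prod_\alpha\mathcal{B}(\hil_\alpha)$.
Every normal representation is a direct sum of copies of the coordinate representations.
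If $\modu_k$ is not $\sigma$-strongly dense, some coordinate representation therefore has a nonzero null measure $\gamma$.
For a unit vector $e\in\hil_\alpha$, put $\mu(E)=|\gamma(E)\rangle\langle e|\in\mathcal{B}(\hil_\alpha)\subseteq\alg$.
Then $\mu\ne0$ and $[u,\mu]=0$ for all $u\in\modu_k$, so $\Phi$ is not injective.

Finally, suppose that $\alg$ is not atomic.
Then it has a nonzero projection $p$ such that $p\alg p$ is diffuse and $\sigma$-finite.
Every diffuse $\sigma$-finite von Neumann algebra has a faithful normal state with diffuse centralizer~\cite[Lemma 2.1]{houdayer16}.
Take such a state $\varphi_0$ on $p\alg p$, and put $\varphi=\varphi_0(p\cdot p)$.
For $n\ge1$ and $N=4^n$, split $p$ into projections $p_{n,1},\ldots,p_{n,N}$ in the centralizer with $\varphi(p_{n,l})=1/N$.
Apply Lemma~\ref{lem:construct} to a sequence that lists every $N^{-1}p_{n,l}$ once and $1-p$ infinitely often.
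We have $\sum_i\|\pi_\varphi(b_i)\xi_\varphi\|=\sum_n2^{-n}<\infty$, so $\modu_k$ is not $\sigma$-strongly dense.

Let $\Phi(\mu)=0$ and $c=\mu(\beta_0)$.
Then $\sum_i\|b_ic\|<\infty$, so $c=pc$ and $cc^*\in p\alg p$.
Because $p_{n,l}$ lies in the centralizer,
\[
\|c\|\,\|p_{n,l}c\|\ge\|p_{n,l}cc^*p_{n,l}\|\ge N\varphi(p_{n,l}cc^*p_{n,l})=N\varphi(p_{n,l}cc^*).
\]
Hence $\varphi(cc^*)\le\|c\|\sum_lN^{-1}\|p_{n,l}c\|$, and the right-hand side tends to $0$ as $n\to\infty$.
Faithfulness of $\varphi_0$ gives $c=0$, so $\mu=0$.\qed

\subsection*{Proof of Theorem~\ref{thm:matrix}}
The lower bound holds because $[f,\mu]=[f-u,\mu]$ when $\Phi(\mu)=0$ and $u\in\modu_k$.

Let $v$ be uniformly distributed on the unit sphere of $\mathbb{C}^m$, and let $e$ be a unit vector.
The variable $|\ip{e,v}|^2$ has the $\mathrm{Beta}(1,m-1)$ distribution if $m\ge2$, and equals $1$ if $m=1$.
Hence
\[
\alpha:=\mathbb{E}|\ip{e,v}|=\frac{\Gamma(3/2)\Gamma(m)}{\Gamma(m+1/2)}=\frac{\Lambda_m}{m}.
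\]
For every matrix $r$, we have $\tr r=m\,\mathbb{E}\ip{v,rv}$.
The singular value decomposition also gives $\mathbb{E}\|rv\|\le\alpha\|r\|_1$, where $\|\cdot\|_1$ is the trace norm.

By the Hahn--Banach theorem and (F1), there is a matrix-valued measure $\mu=r\nu$, with $\nu$ a positive scalar measure, such that
\[
\int\|r\|_1d\nu\le1,\qquad\tr[f,\mu]=\dist(f,\modu_k),\qquad\tr[u,\mu]=0\quad(u\in\modu_k).
\]
Replacing $u$ by $uc$ shows that $[u,\mu]=0$, so $\Phi(\mu)=0$.
The measure $\mu vv^*$ is also annihilated by $\Phi$, and its total variation is $\int\|rv\|d\nu$.
Therefore
\[
\dist(f,\modu_k)=m\,\mathbb{E}\ip{v,[f,\mu]v}
\le m\,\mathbb{E}\|[f,\mu vv^*]\|
\le m\,d_k(f)\int\mathbb{E}\|rv\|\,d\nu
\le\Lambda_md_k(f).
\]

For optimality, let $0<\varepsilon<\alpha$ and $t>0$.
Partition the sphere into finitely many non-empty Borel sets of diameter at most $\varepsilon$.
Let $w_i$ be their probabilities, and pick a point $v_i$ in each.
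Then $\sum_iw_i|\ip{v_i,\zeta}|\ge(\alpha-\varepsilon)\|\zeta\|$ for all $\zeta\in\mathbb{C}^m$.
Apply Lemma~\ref{lem:construct} to $b_i=tw_iv_iv_i^*$, padded with zeros, and let $f=\beta_0I$.
Testing a matrix $c$ on a norming vector gives $\sum_i\|b_ic\|\ge t(\alpha-\varepsilon)\|c\|$.
Part (ii) of the lemma, and part (iii) with $\psi=\tr/m$, now yield
\[
d_k(f)\le\frac1{t(\alpha-\varepsilon)},\qquad
\dist(f,\modu_k)\ge\frac1{1+t/m}.
\]
Any admissible constant is thus at least $t(\alpha-\varepsilon)/(1+t/m)$.
Letting $t\to\infty$ and $\varepsilon\to0$ gives $m\alpha=\Lambda_m$.\qed

\begin{thebibliography}{99}
\bibitem{debranges59} L.~de Branges. The Stone--Weierstrass theorem. \emph{Proc. Amer. Math. Soc.}, 10:822--824, 1959.
\bibitem{brown08} N.~P. Brown and N.~Ozawa. \emph{$C^*$-Algebras and Finite-Dimensional Approximations}. AMS, 2008.
\bibitem{caponnetto08} A.~Caponnetto, C.~A. Micchelli, M.~Pontil, and Y.~Ying. Universal multi-task kernels. \emph{J. Mach. Learn. Res.}, 9:1615--1646, 2008.
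\bibitem{carmeli10} C.~Carmeli, E.~De~Vito, A.~Toigo, and V.~Umanit\`a. Vector valued reproducing kernel Hilbert spaces and universality. \emph{Anal. Appl.}, 8:19--61, 2010.
\bibitem{diestel77} J.~Diestel and J.~J. Uhl. \emph{Vector Measures}. AMS, 1977.
\bibitem{dinculeanu67} N.~Dinculeanu. \emph{Vector Measures}. Pergamon Press, 1967.
\bibitem{glimm61} J.~Glimm. Type I $C^*$-algebras. \emph{Ann. of Math.}, 73:572--612, 1961.
\bibitem{grunbaum60} B.~Gr\"unbaum. Projection constants. \emph{Trans. Amer. Math. Soc.}, 95:451--465, 1960.
\bibitem{guella20} J.~C. Guella. Operator valued positive definite kernels and differentiable universality. arXiv:2003.11199, 2020.
\bibitem{hashimoto20} Y.~Hashimoto, I.~Ishikawa, M.~Ikeda, F.~Komura, and Y.~Kawahara. Kernel mean embeddings of von Neumann-algebra-valued measures. arXiv:2007.14698, 2020.
\bibitem{hashimoto21} Y.~Hashimoto, I.~Ishikawa, M.~Ikeda, F.~Komura, T.~Katsura, and Y.~Kawahara. Reproducing kernel Hilbert $C^*$-module and kernel mean embeddings. \emph{J. Mach. Learn. Res.}, 22, 2021. arXiv:2101.11410.
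\bibitem{houdayer16} C.~Houdayer and Y.~Ueda. Asymptotic structure of free product von Neumann algebras. \emph{Math. Proc. Cambridge Philos. Soc.}, 161:489--516, 2016.
\bibitem{kaad12} J.~Kaad and M.~Lesch. A local global principle for regular operators in Hilbert $C^*$-modules. \emph{J. Funct. Anal.}, 262:4540--4569, 2012.
\bibitem{lindenstrauss72} J.~Lindenstrauss. Weakly compact sets---their topological properties and the Banach spaces they generate. In \emph{Symposium on Infinite Dimensional Topology}, Ann. of Math. Studies 69, pages 235--273, 1972.
\bibitem{mayer26} P.~N. Mayer and H.~Yun. Kernel embedding for operator-valued measures and its application to quantum tomography. arXiv:2605.25146, 2026.
\bibitem{pedersen79} G.~K. Pedersen. \emph{$C^*$-Algebras and Their Automorphism Groups}. Academic Press, 1979.
\bibitem{pierrot06} F.~Pierrot. Op\'erateurs r\'eguliers dans les $C^*$-modules et structure des $C^*$-alg\`ebres de groupes de Lie semisimples complexes simplement connexes. \emph{J. Lie Theory}, 16:651--689, 2006.
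\bibitem{rutovitz65} D.~Rutovitz. Some parameters associated with finite-dimensional Banach spaces. \emph{J. London Math. Soc.}, 40:241--255, 1965.
\bibitem{sakai66} S.~Sakai. On a characterization of type I $C^*$-algebras. \emph{Bull. Amer. Math. Soc.}, 72:508--512, 1966.
\bibitem{simon18} C.-J. Simon-Gabriel and B.~Sch\"olkopf. Kernel distribution embeddings: universal kernels, characteristic kernels and kernel metrics on distributions. \emph{J. Mach. Learn. Res.}, 19, 2018.
\bibitem{sriperumbudur11} B.~K. Sriperumbudur, K.~Fukumizu, and G.~R.~G. Lanckriet. Universality, characteristic kernels and RKHS embedding of measures. \emph{J. Mach. Learn. Res.}, 12:2389--2410, 2011.
\bibitem{wassermann76} S.~Wassermann. On tensor products of certain group $C^*$-algebras. \emph{J. Funct. Anal.}, 23:239--254, 1976.
\end{thebibliography}

\end{document}
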